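# The shape of the search space of DAG models

Claude

*Autonomous unpublished manuscript*

This paper determines the topology of the set of DAG models ordered by inclusion, which serves as the search space in Chapter 8 of Studený's monograph [14]. That poset is not a lattice. It is shown here to be assembled, up to homotopy, from lattices attached to the faces of the permutohedron. This yields its homotopy type, its Möbius function, and a topological strengthening of Chickering's theorem on inclusion, with a new short proof.

The question, the answer and earlier work are described in Section 1. The lattices are introduced in Section 2, and Section 3 contains the main combinatorial argument. It is applied to intervals in Section 4 and to the whole search space in Section 5.

## 1 The question

Let $N$ be a set of $n$ variables. An acyclic directed graph $G$ over $N$ induces a formal independence model $\mathcal M_G$ by d-separation. Let $\mathsf D$ be the set of these *DAG models*, ordered by inclusion; $\subset$ denotes strict inclusion. As in [14], the saturated model $\hat 0$ is at the bottom and the model $\hat 1$ of the empty graph is at the top.

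**Many lattices instead of one**

Section 8.1 of [14] argues that results of conditional independence tests should be combined within a lattice of models, and notes that $\mathsf D$ is not a lattice for $n\ge 3$. Still, the graphs consonant with one fixed ordering of $N$ give a Boolean lattice, and $\mathsf D$ is the union of these $n!$ lattices. This suggests a question:

> *how do these lattices fit together, and what is the shape of the resulting search space?*

The shape of a finite poset $\mathsf Q$ means the homotopy type of its *order complex* $\Delta(\mathsf Q)$, whose simplices are the chains of $\mathsf Q$. For an open interval $(\mathcal K,\mathcal L)$ of $\mathsf D$, the reduced Euler characteristic of this complex is the Möbius function $\mu(\mathcal K,\mathcal L)$, the coefficient needed for inclusion–exclusion over models. Put $\Delta_n=\Delta(\mathsf D\setminus\{\hat0,\hat1\})$. For example, $\Delta_3$ is the middle part of Figure 8.1 in [14]. It is a connected graph with 9 vertices and 12 edges, hence equivalent to a wedge of four circles.

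**Theorem 1.1** For $n\ge3$, the complex $\Delta_n$ is homotopy equivalent to a wedge of spheres. Every sequence $(k_1,\dots,k_r)$ of positive integers with sum $n$ and $k_1\ge2$ contributes

$$\frac{n!}{(k_1-1)\,k_1k_2\cdots k_r}\quad\text{spheres of dimension}\quad 2n-5+\sum_{j=1}^{r-1}(k_1+\dots+k_j-2).$$

The first cases are as follows.

| $n$ | dimensions | numbers of spheres | $\mu(\hat0,\hat1)$ |
|---|---|---|---|
| 3 | 1 | 4 | −4 |
| 4 | 3, 4 | 8, 16 | 8 |
| 5 | 5, …, 8 | 26, 40, 40, 80 | 54 |
| 6 | 7, …, 13 | 114, 160, 120, 396, 240, 240, 480 | −158 |

Three results on arbitrary pairs $\mathcal K\subset\mathcal L$ are obtained along the way.

- There is an explicit formula for $\mu(\mathcal K,\mathcal L)$ (Theorem 4.1).
- The interval $(\mathcal K,\mathcal L)$ is contractible iff no graph inducing $\mathcal L$ is a subgraph of a graph inducing $\mathcal K$ (Theorem 4.2).
- Any two monotone search paths from $\mathcal K$ to $\mathcal L$ can be transformed into each other by changing one intermediate model at a time (Theorem 4.3).

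**Earlier work**

The basic known fact about $\mathsf D$ is the description of inclusion by legal arrow reversals and arrow removals (Lemma 8.5 in [14]). It was conjectured by Meek [8], verified in a special case by Kočka, Bouckaert and Studený [5], and proved by Chickering [4]. It implies that $\mathsf D$ is graded. Distances in its Hasse diagram are studied in [15].

Labelling the vertices of the permutohedron by minimal independence maps is an idea from [9] and [13]. The present paper extends the labelling to faces of all dimensions. Björner and Welker [2] showed that the complex of acyclic directed graphs, with no identification of equivalent graphs, is homotopy equivalent to a single sphere of dimension $n-2$. I know of no earlier determination of the homology or the Möbius function of $\mathsf D$.

REMARK 1.1 The main obstacle is that comparable models need not lie in a common Boolean lattice, a phenomenon noted in [5]. Let $K$ have the arrows $a\to b$, $c\to b$, $b\to d$, $c\to d$, and let $L$ have the arrows $b\to c$, $d\to c$. Removing $a\to b$ from $K$ leaves a complete graph on $\{b,c,d\}$, so $\mathcal M_K\subset\mathcal M_L$. However, both graphs are alone in their equivalence classes, and they direct the edge between $b$ and $c$ differently. △

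## 2 Lattices of DAG models

### 2.1 Tools

The following standard facts about graphs are used. Chickering's theorem [4] is not assumed.

**(G1)** One has $\langle A,B|C\rangle\in\mathcal M_G$ iff $C$ separates $A$ from $B$ in the moral graph of the subgraph induced by $A\cup B\cup C$ and its ancestors [7]. In particular, removing arrows enlarges the model, and adjacent nodes are never separated.

**(G2)** DAG models are graphoids, and for graphoids the pairwise Markov property of an undirected graph implies the global one [10]. A graphoid contains $\mathcal M_G$ iff, for some ordering consonant with $G$, it makes every node independent of its other predecessors given its parents [16].

**(G3)** Two graphs induce the same model iff they have the same *standard imset* (Consequence 7.1 in [14]). This is
$$u_G=\delta_N-\delta_\emptyset-\sum_{i\in N}\big(\delta_{\{i\}\cup pa_G(i)}-\delta_{pa_G(i)}\big),$$
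where $\delta_A$ is the function on subsets of $N$ with value 1 at $A$ and 0 elsewhere.

The topological tools can be found in [1] and [6].

**(T1)** Let $\gamma$ be an order-preserving idempotent map of a poset to itself with $\gamma(x)\ge x$. Then $\gamma$ induces a homotopy equivalence onto its image, inverse to the inclusion.

**(T2)** Consider a product of Boolean lattices and of partition lattices of sets of sizes $k_1,\dots,k_r$, and let $\rho$ be its rank. With its two extreme elements removed, it has the homotopy type of a wedge of $\prod_j(k_j-1)!$ spheres of dimension $\rho-2$.

**(T3)** *Gluing lemma.* Suppose that a map $X_1\cup X_2\to Y_1\cup Y_2$ between unions of subcomplexes restricts to homotopy equivalences $X_i\to Y_i$ and $X_1\cap X_2\to Y_1\cap Y_2$. Then it is a homotopy equivalence.

**(T4)** *Acyclic matchings*, from Forman's discrete Morse theory. In a finite regular cell complex, let the cells outside a subcomplex be grouped into pairs, each formed by a cell and one of its facets. Suppose that every closed sequence of these cells, in which each step leads to a face or to the partner, stays within one pair. Then the complex collapses onto the subcomplex.

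### 2.2 Faces and their lattices

CONVENTION 1 A *face* is an ordered partition $F=(T_1,\dots,T_r)$ of $N$ into non-empty *blocks*. Put $S_j=T_1\cup\dots\cup T_j$, $S_0=\emptyset$, $k_j=|T_j|$ and $s_j=|S_j|$. We identify $F$ with the corresponding closed face of the permutohedron, of dimension $n-r$. The faces of $F$ are its *refinements*, obtained by splitting blocks into consecutive blocks. Vertices are total orderings of $N$.

An *$F$-graph* is specified by a partition of every block $T_j$ into *components*, together with a set $pa(Z)\subseteq S_{j-1}$ for every component $Z\subseteq T_j$. Its edges join any two nodes of one component, and every node of $Z$ with every node of $pa(Z)$. The edge set determines these data.

Directing the edges according to a vertex of $F$ gives an acyclic directed graph. By telescoping, its standard imset is

$$\delta_N-\delta_\emptyset-\sum_Z\big(\delta_{Z\cup pa(Z)}-\delta_{pa(Z)}\big). \tag{2.1}$$

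By (G3), the induced model does not depend on the vertex chosen. Let $\mathsf D_F\subseteq\mathsf D$ be the set of models induced by $F$-graphs.

**Observation 2.1** The poset $\mathsf D_F$ is a lattice containing $\hat0$ and $\hat1$. It is anti-isomorphic to the set of $F$-graphs ordered by inclusion of edge sets. If $F'$ refines $F$ then $\mathsf D_F\subseteq\mathsf D_{F'}$.

**Proof:** Direct all $F$-graphs by the same vertex of $F$ and use (G1) to get the anti-isomorphism. The complete and empty graphs are $F$-graphs. So is the intersection of two $F$-graphs: its components are the non-empty sets $Z\cap Z'$, with parent sets $pa(Z)\cap pa(Z')$. Hence $\mathsf D_F$ is a lattice. Finally, an $F$-graph is an $F'$-graph, and both can be directed by a vertex of $F'$. □

For a vertex $\pi$, the lattice $\mathsf D_\pi$ is the Boolean lattice from Section 1. At the other extreme, $\mathsf D_{(N)}$ is the dual of the partition lattice of $N$.

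### 2.3 Projections

Fix $\mathcal L\in\mathsf D$. For $A\subseteq N$, let $U_A$ be the undirected graph over $A$ in which $a,b$ are adjacent iff $\langle a,b|A\setminus\{a,b\}\rangle\notin\mathcal L$. The *boundary* $bd(Z)$ of a set $Z$ in a graph consists of the nodes outside $Z$ which have a neighbour in $Z$.

**Lemma 2.1** For every face $F$ there is a greatest model $\mathcal L_F\in\mathsf D_F$ contained in $\mathcal L$. Its components in $T_j$ are the connected components of the subgraph of $U_{S_j}$ induced by $T_j$. Their parent sets are their boundaries in $U_{S_j}$.

**Proof:** The graph described is the least $F$-graph which contains, for each $j$, all edges of $U_{S_j}$ meeting $T_j$. It suffices to show that an $F$-graph $H$ contains these edges iff its model is contained in $\mathcal L$.

Suppose that the model of $H$ is contained in $\mathcal L$, and let distinct $a\in T_j$, $b\in S_j$ be non-adjacent in $H$. Direct $H$ by a vertex of $F$ in which $a$ is the last node of $T_j$. Then $\langle a,b|S_j\setminus\{a,b\}\rangle$ belongs to the model of $H$, so $a,b$ are non-adjacent in $U_{S_j}$.

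Conversely, suppose that $H$ contains those edges, and let $Z\subseteq T_j$ be its component. Then $pa(Z)$ separates $Z$ from the rest of $U_{S_j}$. By (G2),
$$\langle Z,\;S_j\setminus(Z\cup pa(Z))\,|\,pa(Z)\rangle\in\mathcal L .$$
Decomposition and weak union give the statements about individual nodes required in (G2). □

The model $\mathcal L_F$ will be called the *projection* of $\mathcal L$ to $F$. For a vertex it is the usual minimal independence map.

## 3 Pairing of faces

Throughout this section $L$ is a fixed graph inducing $\mathcal L$. A node is *terminal* if it has no children, and $L_S$ is the subgraph induced by $S$. The following lemma describes a splitting which leaves the projection unchanged.

**Lemma 3.1** Let $S$ be an ancestral set in $L$, and let $W$ be the set of all terminal nodes of $L_S$. Let $F$ be a face such that $W\subseteq S_j\subseteq S$ and both $V=T_j\cap W$ and $T=T_j\setminus W$ are non-empty. Let $F'$ arise from $F$ by replacing $T_j$ with the two blocks $V,T$, in this order. Then $\mathcal L_{F'}=\mathcal L_F$.

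**Proof:** If $W\subseteq A\subseteq S$, then the smallest ancestral set containing $A$ is $S$. By (G1), two nodes are adjacent in $U_A$ iff the moral graph of $L_S$ has a path between them with all inner nodes outside $A$. This applies both to $A=S_j$ and to $A\setminus T$, and has two consequences.

**(a)** The neighbours of any $w\in W$ in $U_A$ are pairwise adjacent.

Indeed, the neighbours of $w$ in the moral graph are its parents, and these are pairwise adjacent. So $w$ can be omitted from the concatenation of two paths ending in $w$.

**(b)** Let $C_1,\dots,C_p$ be the connected components of $T$ in $U_A$, and let $B_i$ be the boundary of $C_i$ in $U_A$. Then $U_{A\setminus T}$ is obtained from $U_A$ by deleting $T$ and making every $B_i$ complete.

Indeed, it suffices to cut a path at its nodes in $T$.

Put $V_i=V\cap B_i$ and $V_0=V\setminus\bigcup_{i\ge1} V_i$. By (a), all neighbours of a node of $V_i$, $i\ge1$, lie in $C_i\cup B_i$. Therefore $C_i\cup V_i$ is a connected component of $V\cup T$ in $U_A$, with boundary $B_i\setminus V_i$. In particular, the sets $V_i$ are disjoint. The remaining components of $V\cup T$ are those of $V_0$.

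By (b), a non-empty $V_i$, $i\ge1$, is a connected component of $V$ in $U_{A\setminus T}$, with boundary $B_i\setminus V_i$. The components of $V_0$ and their boundaries are the same in $U_{A\setminus T}$ as in $U_A$.

Now compare the sums in (2.1) for the two projections, using Lemma 2.1. The other blocks and the components of $V_0$ contribute equally. For each $i\ge1$, the contributions for $F'$ and $F$ are the two sides of

$$(\delta_{C_i\cup B_i}-\delta_{B_i})+(\delta_{B_i}-\delta_{B_i\setminus V_i})=\delta_{C_i\cup B_i}-\delta_{B_i\setminus V_i}.$$

The standard imsets coincide, and (G3) applies. □

**Lemma 3.2** Let $\pi_0=(v_1,\dots,v_n)$ be an ordering consonant with $L$. The faces other than $\pi_0$ can be grouped into pairs which satisfy the conditions of (T4), in such a way that paired faces give the same projection of $\mathcal L$.

**Proof:** Call a block $T_j$ *good* if it consists of terminal nodes of $L_{S_j}$. Call a face *layered* if all its blocks are good, that is, if every arrow of $L$ leads to a strictly later block. Splitting a good block gives good blocks.

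**I.** Assign two sets $\emptyset\ne W\subseteq S$ to each face $F\neq\pi_0$.

- If $F$ is not layered, let $T_i$ be its last block which is not good. Put $S=S_i$, and let $W$ be the set of terminal nodes of $L_S$. The set $S$ is ancestral, because it arises from $N$ by successive deletion of terminal nodes.
- If $F$ is layered, let $m$ be the largest index such that $F$ does not end with the blocks $\{v_m\},\dots,\{v_n\}$. Put $S=\{v_1,\dots,v_m\}$ and $W=\{v_m\}$.

In both cases $S$ is a union of initial blocks, and the last of these is not contained in $W$.

**II.** Let $T_j$ be the last block meeting $W$, and put $V=T_j\cap W$. Define the partner $F^*$ as follows.

- If $V\ne T_j$, replace $T_j$ by the blocks $V$ and $T_j\setminus V$, in this order.
- If $V=T_j$, then $T_{j+1}$ exists and lies in $S$; merge $T_j$ with $T_{j+1}$.

In either case, the last block of $F^*$ within $S$ is still not contained in $W$, and the blocks outside $S$ are unchanged. So a non-layered $F$ has a non-layered partner with the same $S$. A layered $F$ has a layered partner, because $v_m$ has no child in $S$, and $m$ is unchanged. Thus $F^*$ has the same $S$, $W$ and $V$ as $F$, and $F^{**}=F$.

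**III.** Paired faces have equal projections. For non-layered faces this is Lemma 3.1, applied to the coarser face of the pair. If $F$ is layered, then $L$ itself gives an $F$-graph with singleton components, so $\mathcal L_F=\mathcal L$.

**IV.** Record the following data about $F$: whether it is layered, the sets $S$ and $V$, the set $S_{j-1}$, and the ordered partition induced on $N\setminus V$. These data are shared by $F$ and $F^*$. They also determine the pair, since $V$ must be inserted immediately after $S_{j-1}$, either as a separate block or as part of the next block.

Under refinement the data change monotonically:

- a layered face remains layered;
- if the type of the face is unchanged, $S$ can only shrink;
- if $S$ is also unchanged, $V$ can only shrink;
- if $V$ is unchanged too, $S_{j-1}$ can only grow and the partition of $N\setminus V$ can only become finer.

Hence the data are constant along any closed sequence of the kind considered in (T4), and the sequence stays within one pair. □

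For $\mathcal K\subset\mathcal L$ in $\mathsf D$ put

$$\Pi(\mathcal K)=\{F:\ \mathcal K\in\mathsf D_F\},\qquad \Gamma(\mathcal K,\mathcal L)=\{F\in\Pi(\mathcal K):\ \mathcal L_F\neq\mathcal K\}.$$

Both are subcomplexes of the permutohedron. Indeed, if $F'$ refines $F\in\Pi(\mathcal K)$, then Observation 2.1 gives $F'\in\Pi(\mathcal K)$ and $\mathcal K\subseteq\mathcal L_F\subseteq\mathcal L_{F'}$. The vertices of $\Gamma(\mathcal K,\mathcal L)$ are the orderings for which $\mathcal K$ has a consonant graph with an arrow that can be removed while keeping the model contained in $\mathcal L$.

**Theorem 3.1** If $\mathcal K\subset\mathcal L$, then $\Gamma(\mathcal K,\mathcal L)$ is contractible, and in particular non-empty. Moreover, for all $\mathcal K,\mathcal L\in\mathsf D$,

$$\sum_{F:\ \mathcal L_F=\mathcal K}(-1)^{\dim F}=\begin{cases}1&\text{if }\mathcal K=\mathcal L,\\0&\text{otherwise.}\end{cases} \tag{3.1}$$

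**Proof:** The pairs of Lemma 3.2 cancel in (3.1), and the unpaired vertex has $\mathcal L_{\pi_0}=\mathcal L$.

Since $\Pi(\mathcal K)=\{F:\mathcal K_F=\mathcal K\}$, the pairing constructed for $\mathcal K$ collapses $\Pi(\mathcal K)$ to a vertex by (T4). If $\mathcal K\subset\mathcal L$, the faces of $\Pi(\mathcal K)$ outside $\Gamma(\mathcal K,\mathcal L)$ are exactly those with $\mathcal L_F=\mathcal K$. They form a union of pairs of the pairing constructed for $\mathcal L$. Hence $\Pi(\mathcal K)$ also collapses onto $\Gamma(\mathcal K,\mathcal L)$. □

Non-emptiness alone gives Meek's conjecture.

**Consequence 3.1** (Chickering [4]) If $\mathcal K\subset\mathcal L$, then some graph inducing $\mathcal K$ has an arrow whose removal gives a model contained in $\mathcal L$. Hence $\mathsf D$ is graded by the number of missing edges.

**Proof:** Take a vertex $\pi$ of $\Gamma(\mathcal K,\mathcal L)$. The $\pi$-graph of $\mathcal L_\pi$ is a proper subgraph of that of $\mathcal K$. Remove any edge in the difference. □

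Equivalent graphs are connected by legal arrow reversals [3], so repeated use of this consequence gives Lemma 8.5 of [14].

## 4 Intervals of the inclusion ordering

### 4.1 Möbius function

Let $\mathcal K\subseteq\mathcal L$ both belong to $\mathsf D_F$. A component $Z$ of the $F$-graph of $\mathcal K$ is a union of, say, $p$ components of the $F$-graph of $\mathcal L$. If these all have the same parent set $B$, put

$$w_F(Z)=(-1)^{p-1+|pa(Z)\setminus B|}\,(p-1)!\,,$$

and otherwise put $w_F(Z)=0$.

**Theorem 4.1** For all $\mathcal K\subseteq\mathcal L$ in $\mathsf D$,

$$\mu(\mathcal K,\mathcal L)=\sum_{F\in\Pi(\mathcal K)\cap\Pi(\mathcal L)}(-1)^{\dim F}\prod_Z w_F(Z), \tag{4.1}$$

where $Z$ runs over the components of the $F$-graph of $\mathcal K$.

**Proof:** The first step is to show that the product equals $\mu_F(\mathcal K,\mathcal L)$, the Möbius function of $\mathsf D_F$. The interval of $F$-graphs between the two given ones is a direct product with one factor for each $Z$. Order this factor by inclusion of edge sets.

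Replacing the parent sets of all components inside $Z$ by their union is a closure operator on the factor. Only the top element is mapped to the top. By Rota's theorem on closure operators [12], the Möbius number of the factor is therefore zero if its bottom is not closed, and otherwise equals that of the lattice of closed elements. In the latter case, this lattice is the product of the partition lattice of a $p$-set and the lattice of subsets of $pa(Z)\setminus B$. This gives $w_F(Z)$.

Denote the right-hand side of (4.1) by $\nu(\mathcal K,\mathcal L)$. By Lemma 2.1 and the defining recursion of $\mu_F$,

$$\sum_{\mathcal K\subseteq\mathcal G\subseteq\mathcal L}\nu(\mathcal K,\mathcal G)=\sum_{F\in\Pi(\mathcal K)}(-1)^{\dim F}\sum_{\substack{\mathcal G\in\mathsf D_F\\ \mathcal K\subseteq\mathcal G\subseteq\mathcal L_F}}\mu_F(\mathcal K,\mathcal G)=\sum_{F:\ \mathcal L_F=\mathcal K}(-1)^{\dim F}.$$

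By (3.1), $\nu$ satisfies the recursion which defines $\mu$. □

**Consequence 4.1** Let $\mu_n$ be the value $\mu(\hat0,\hat1)$ for $n$ variables, with $\mu_0=1$. Then

$$\sum_{n\ge0}\mu_n\frac{x^n}{n!}=\frac{1-\ln(1-x)}{1-\ln(1-x)\,\ln(1+x)}.$$

**Proof:** Formula (4.1) gives $\mu_n=\sum_F\prod_j(-1)^{s_{j-1}}(k_j-1)!$, summed over all faces. Separating the last block yields

$$\mu_n=\sum_{k=1}^n\binom nk(k-1)!\,(-1)^{n-k}\mu_{n-k}\qquad(n\ge1).$$

So the generating function satisfies $f(x)=1-\ln(1-x)f(-x)$. Substitute the same equation at $-x$ and solve for $f(x)$. □

REMARK 4.1 The value $\mu_4=8$ can be checked directly from the definition. The sums of $\mu(\mathcal G,\hat1)$ over the models on four variables with $0,1,\dots,5$ edges are $1,-6,27,-72,102,-60$. Their total is $-8$. △

### 4.2 Gluing the lattices

Fix $\mathcal K\in\mathsf D$, and let $\mathsf U$ be a downward closed subset of the poset $\{\mathcal G\in\mathsf D:\mathcal G\supset\mathcal K\}$. Put

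$$Y(\mathsf U)=\bigcup_{F\in\Pi(\mathcal K)}F\times\Delta(\mathsf U\cap\mathsf D_F).$$

By Observation 2.1 this is a subcomplex of $\Pi(\mathcal K)\times\Delta(\mathsf U)$. It is a concrete form of a homotopy colimit, see [18]. The complex $\Delta(\mathsf U\cap\mathsf D_F)$ will be called the *fibre* over $F$.

**Lemma 4.1** The coordinate map $Y(\mathsf U)\to\Delta(\mathsf U)$ is a homotopy equivalence.

**Proof:** Use induction on $|\mathsf U|$, the empty case being trivial.

Suppose that $\mathsf U$ has a greatest element $\mathcal L$, so that $\Delta(\mathsf U)$ is a cone. The fibre over $F$ is a cone with apex $\mathcal L_F$ if $F\in\Gamma(\mathcal K,\mathcal L)$, and it is empty otherwise. It follows that the other coordinate map $Y(\mathsf U)\to\Gamma(\mathcal K,\mathcal L)$ is a homotopy equivalence.

Indeed, add the faces in order of increasing dimension. Each step attaches $F\times C$ along $\partial F\times C$ for a cone $C$, and (T3) applies. Hence $Y(\mathsf U)$ is contractible by Theorem 3.1, as required.

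If $\mathsf U$ has several maximal elements, write it as a union of two smaller downward closed sets $\mathsf U_1,\mathsf U_2$. A chain lies in $\mathsf U_i$ iff its greatest element does. So both $\Delta$ and $Y$ preserve the union and the intersection of these sets. Apply the induction hypothesis and (T3). □

**Theorem 4.2** Let $\mathcal K\subset\mathcal L$. The open interval $(\mathcal K,\mathcal L)$ is contractible iff no graph inducing $\mathcal L$ is a subgraph of a graph inducing $\mathcal K$.

**Proof:** Such a pair of graphs exists iff both models belong to $\mathsf D_\pi$ for some vertex $\pi$, that is, iff $\Pi(\mathcal K)\cap\Pi(\mathcal L)\ne\emptyset$.

Suppose this is so, and let $\ell$ be the length of the interval. Its intersection with $\mathsf D_\pi$ is the proper part of a Boolean lattice of rank $\ell$, which is a sphere of dimension $\ell-2$ (empty for $\ell=1$). By Consequence 3.1 the whole order complex has the same dimension. So the sphere gives a non-zero reduced homology class.

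Otherwise $\mathcal L_F\ne\mathcal L$ for every $F\in\Pi(\mathcal K)$. Take $\mathsf U=(\mathcal K,\mathcal L)$. The fibres are then cones over the faces of $\Gamma(\mathcal K,\mathcal L)$ and are empty elsewhere. As in the previous proof, $Y(\mathsf U)$ is contractible, and Lemma 4.1 applies. □

A maximal chain of $[\mathcal K,\mathcal L]$ is a search path from $\mathcal K$ to $\mathcal L$ which always moves to an upper inclusion neighbour.

**Theorem 4.3** Any two maximal chains of an interval of $\mathsf D$ are joined by a sequence of maximal chains in which consecutive members differ in exactly one model.

**Proof:** The main point is that an open interval $\mathsf U=(\mathcal K,\mathcal L)$ of length $\ell\ge3$ is connected. The complex $Y(\mathsf U)$ lies over the connected complex $\Gamma(\mathcal K,\mathcal L)$. By Lemma 4.1, it suffices to show that the fibres over its vertices are connected and the fibres over its edges are non-empty.

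If $\mathcal L_F\ne\mathcal L$, the fibre is a cone. So suppose that both models are given by $F$-graphs $H\supset H'$. For a vertex $F$, the fibre is a sphere of dimension $\ell-2\ge1$.

For an edge $F$, let $\{a,b\}$ be its only non-singleton block. The only constraint on an $F$-graph is that $a$ and $b$, if adjacent, have the same earlier neighbours. Proceed as follows.

- If the edge $ab$ lies in $H\setminus H'$, delete it from $H$.
- Otherwise delete any edge of $H\setminus H'$. If $ab$ lies in $H'$ and the deleted edge joins an earlier node to one of $a,b$, delete also its edge to the other one.

The result is an $F$-graph containing $H'$. At most two edges were deleted, so it lies strictly between $H$ and $H'$, and the fibre is non-empty.

Now use induction on $\ell$, the case $\ell\le2$ being trivial. Two maximal chains through a common inner model can be joined by applying the induction hypothesis below and above that model. Any two comparable inner models lie on a common maximal chain. Connectedness of $\mathsf U$ completes the proof. □

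REMARK 4.2 Lemma 2.1 uses only the graphoid properties of $\mathcal L$. It therefore applies to the independence model of any strictly positive distribution, with no faithfulness assumption. Apply Lemma 4.1 to the set of non-saturated DAG models valid for that distribution. All fibres are cones or empty, so this set is homotopy equivalent to a subcomplex of the permutohedron.

That subcomplex need not be contractible. The model of an undirected four-cycle contains exactly two non-saturated DAG models, and they are incomparable. Thus Theorem 3.1 fails for general graphoids $\mathcal L$. △

## 5 The whole search space

Theorem 1.1 was checked for $n=3$ in Section 1, so assume $n\ge4$. Put $\Delta_F=\Delta(\mathsf D_F\setminus\{\hat0,\hat1\})$. Lemma 4.1 with $\mathcal K=\hat0$ gives

$$\Delta_n\simeq\bigcup_F F\times\Delta_F, \tag{5.1}$$

where $F$ runs over all faces. In this section, elements of $\mathsf D_F$ are treated as $F$-graphs ordered by their edge sets. Reversing an order does not change its order complex.

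### 5.1 The fibres

**Observation 5.1** The complex $\Delta_F$ is homotopy equivalent to a wedge of $b(F)$ spheres of dimension $\rho(F)-2$, where

$$b(F)=\prod_{j=1}^r(k_j-1)!\,,\qquad \rho(F)=n-r+\sum_{j=1}^{r-1}s_j .$$

**Proof:** Let $\gamma_F$ replace, in each block, all parent sets by their union. This closure operator maps no graph to the empty or the complete graph except that graph itself. Its image $\Lambda_F$ is the product, over $j$, of the partition lattice of $T_j$ and the lattice of subsets of $S_{j-1}$. The rank of $\Lambda_F$ is $\rho(F)$. Apply (T1) and (T2). □

Call a face *reduced* if $k_1\ge2$. For a reduced face $F$ and $a\in T_1$, let

$$F^a=(\{a\},\,T_1\setminus\{a\},\,T_2,\dots,T_r).$$

Then $\rho(F^a)=\rho(F)$, so the spheres over $F$ can cancel spheres over these facets. The next lemma shows that they all do.

**Lemma 5.1** Let $F$ be reduced and $\rho=\rho(F)$. The homomorphism of integral homology groups

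$$\tilde H_{\rho-2}(\Delta_F)\longrightarrow\bigoplus_{a\in T_1}\tilde H_{\rho-2}(\Delta_{F^a})$$

induced by the inclusions has a left inverse. Its cokernel is therefore free, of rank

$$\beta(F)=(k_1-2)!\prod_{j=2}^r(k_j-1)!\,.$$

**Proof:** By Observation 5.1, the groups can be identified with the groups of top-dimensional cycles of the proper parts of $\Lambda_F$ and $\Lambda_{F^a}$. The inclusion is then represented by the restriction $\varphi_a:\Lambda_F\to\Lambda_{F^a}$ of $\gamma_{F^a}$.

This map is the identity on the factors belonging to $T_2,\dots,T_r$. It sends a partition of $T_1$ to its restriction to $T_1\setminus\{a\}$, together with the information whether $\{a\}$ is one of its classes.

**I.** The first step is a standard choice of coordinates, as in [17]. Fix a node in each block. Let $\sigma=(\sigma_1,\dots,\sigma_r)$ consist of orderings of the blocks, each starting with the fixed node. There are $b(F)$ choices of $\sigma$.

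Define a maximal chain $c_\sigma$ of $\Lambda_F$ as follows. Block after block, add the nodes one at a time to the class of the fixed node, in the order $\sigma_j$. Then fill the parent sets in an order independent of $\sigma$.

The elements of $\Lambda_F$ whose classes are segments of the orderings $\sigma_j$ form a Boolean lattice of rank $\rho$. Its fundamental cycle has coefficient $\pm1$ at $c_\sigma$ and $0$ at every other $c_\tau$. Hence reading the coefficients at the chains $c_\sigma$ maps the group of cycles onto $\mathbb Z^{b(F)}$. That group is free of rank $b(F)$, so this map is an isomorphism.

**II.** Let $a$ be the last node of $\sigma_1$. In every element of $c_\sigma$, either $\{a\}$ is a class or the whole of $T_1$ is a class. Such an element is the only preimage of its image under $\varphi_a$. Consequently, for any cycle $z$, the coefficient of $\varphi_a(c_\sigma)$ in $\varphi_a(z)$ equals the coefficient of $c_\sigma$ in $z$. Together with Step I, this gives the left inverse.

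The rank follows from $k_1(k_1-2)!-(k_1-1)!=(k_1-2)!$. □

REMARK 5.1 The same count occurs in the exact sequence by which Robinson and Whitehouse [11] describe the homology of the space of trees. △

### 5.2 Proof of Theorem 1.1

**I.** Choose a vertex $o$ of $\Delta_{(N)}$. It belongs to every $\Delta_F$. For a subcomplex $\mathcal B$ of the permutohedron, let $X(\mathcal B)$ be the space $\bigcup_{F\in\mathcal B}F\times\Delta_F$ with $\mathcal B\times\{o\}$ contracted to a base point; $X(\emptyset)$ is a point. The permutohedron is contractible, so by (5.1) the space $X$ belonging to the whole permutohedron is homotopy equivalent to $\Delta_n$.

Adding a face $F$ to a subcomplex which contains its boundary attaches $F\times\Delta_F$ along $(\partial F\times\Delta_F)\cup(F\times\{o\})$. By Observation 5.1 this amounts, up to homotopy, to attaching $b(F)$ cells of dimension

$$\dim F+\rho(F)-2=2n-4+\sum_{j=1}^{r-1}(s_j-2)\ \ge\ 2n-5\ \ge\ 3. \tag{5.2}$$

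In particular, every $X(\mathcal B)$ is simply connected.

**II.** For a reduced face $F$, call $\{F\}\cup\{F^a:a\in T_1\}$ its *packet*, and put

$$e(F)=2n-5+\sum_{j=1}^{r-1}(s_j-2).$$

The packets partition the set of all faces. Let $\mathcal B_F$ consist of all faces of $F$, and let $\mathcal B_F^-$ be the subcomplex obtained by omitting the packet of $F$. Then $\mathcal B_F^-$ is the union of the packets of the reduced proper refinements $F'$ of $F$.

Indeed, if a refinement of $F$ starts with a singleton, its second block also lies in $T_1$. Merging these two blocks gives a reduced refinement of $F$.

Each such $F'$ satisfies $e(F')\ge e(F)$, because the additional terms $s_j-2$ are non-negative.

**III.** The relative homology $H_i(X(\mathcal B_F),X(\mathcal B_F^-))$ is free of rank $\beta(F)$ for $i=e(F)$, and zero otherwise.

Indeed, add first the facets $F^a$ and then $F$. By (5.2), the first step has relative homology $\bigoplus_a\tilde H_{\rho(F)-2}(\Delta_{F^a})$, concentrated in degree $e(F)$. The second has $\tilde H_{\rho(F)-2}(\Delta_F)$, concentrated in degree $e(F)+1$.

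For a cycle $z$ of $\Delta_F$, the boundary of $F\times z$ is $\partial F\times z$. So the connecting homomorphism of the triple is the map of Lemma 5.1, up to a sign on each summand. The exact sequence of the triple gives the claim.

**IV.** Build $\mathcal B_F^-$ and $\mathcal B_F$ by adding packets in order of increasing dimension of their reduced faces. By Steps II and III and excision, neither $X(\mathcal B_F^-)$ nor $X(\mathcal B_F)$ has reduced homology below degree $e=e(F)$. Consider the maps

$$\pi_e\big(X(\mathcal B_F)\big)\longrightarrow H_e\big(X(\mathcal B_F)\big)\longrightarrow H_e\big(X(\mathcal B_F),X(\mathcal B_F^-)\big).$$

The first is bijective by Step I and the Hurewicz theorem. The second is onto by the exact sequence of the pair. Hence one can choose $\beta(F)$ based maps of $e$-spheres into $X(\mathcal B_F)$ which represent a basis of the last group.

**V.** Together, these maps for all reduced faces define a map from a wedge of spheres to $X$. Filter $X$ by adding packets as in Step IV, and filter the wedge by adding the corresponding spheres. At each step the map induces an isomorphism of relative homology. By the five lemma, it induces an isomorphism of homology. Both spaces are simply connected, so it is a homotopy equivalence by Whitehead's theorem.

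There are $n!/\prod_jk_j!$ faces with block sizes $(k_1,\dots,k_r)$. Multiplying by $\beta(F)$ gives the number of spheres in Theorem 1.1, and $e(F)$ is their dimension. □

**Consequence 5.1** For $n\ge3$, the complex $\Delta_n$ is $(2n-6)$-connected and its homology has no torsion. Its reduced homology is non-zero exactly in the degrees from $2n-5$ to $\binom n2-2$, and has rank $\frac23\,n!$ in the top degree. For $n\ge4$, the poset $\mathsf D$ is not Cohen–Macaulay, and hence not shellable.

**Proof:** The sequences in Theorem 1.1 correspond to the subsets $\{s_1,\dots,s_{r-1}\}$ of $\{2,\dots,n-1\}$. The sums $\sum_{j<r}(s_j-2)$ take all values from $0$ to $\binom{n-2}2$, and $2n-5+\binom{n-2}{2}=\binom n2-2$. The largest value is attained only by $(2,1,\dots,1)$ and $(3,1,\dots,1)$, which give $n!/2$ and $n!/6$ spheres. A Cohen–Macaulay complex has reduced homology only in its top degree. □

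REMARK 5.2 For a general interval, Theorem 4.2 decides contractibility and Theorem 4.1 gives the Euler characteristic. Whether every non-contractible interval is a wedge of spheres is not settled here. △
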